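# Embedded Bandits without an Effective Subspace: Dimension-Free Regret for Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding is usually analyzed for objectives that vary only along a low-dimensional subspace. This paper removes that hypothesis. The objective is Lipschitz with respect to an unknown matrix, which may have full rank, and its minimizer may lie on the boundary of the feasible box. We propose the EmbeddedCutter algorithm, which draws feasible embeddings and learns a metric on them during an optimistic search. It reaches regret $\epsilon$ after $e^{O(d_\epsilon+R^2)}N(\epsilon)$ evaluations, up to logarithmic factors. Here $d_\epsilon$ is a spectral effective dimension, $R$ bounds the norm of a minimizer, and $N(\epsilon)$ is a covering number of the near-optimal sets. The algorithm knows none of these quantities, and the ambient dimension does not enter the bound. Lower bounds show that the exponent $d_\epsilon+R^2$ is optimal up to a constant factor for every spectrum, and that the linear dependence on $N(\epsilon)$ is necessary.

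## Introduction

**Problem.** We wish to minimize $f:\mathcal X=[-1,1]^n\to\mathbb R$, for very large $n$, from $v$ exact evaluations at points of $\mathcal X$. Let $f^*$ be the minimum and $f_v^*$ the least value observed. Performance is measured by the *regret*
$$r(v)=f_v^*-f^*.$$

**Related Work.** Two lines of work are relevant: *partitioning* and *embedding*.

*Partitioning* methods such as SOO (Munos 2011) and SequOOL (Bartlett, Gabillon, and Valko 2019) have rates governed by a near-optimality dimension, which depends on how well the cells fit $f$. Sunkara and Tripathy (2025) learn the partition for functions with an exact effective subspace by estimating that subspace. Hokanson and Constantine (2019) introduced Lipschitz matrices. They showed that, for a known matrix, the worst-case cost of optimization is a covering number of the whole domain.

*Embedding* methods search a random low-dimensional slice (Wang et al. 2013; Qian and Yu 2016). Under box constraints, the success probabilities of Cartis, Massart, and Otemissov (2023a) depend on $n$. Hashing embeddings (Nayebi, Munteanu, and Poloczek 2019) are always feasible, and their success probability has been computed for axis-aligned subspaces (Papenmeier, Nardi, and Poloczek 2022). Without an exact subspace, Cartis, Massart, and Otemissov (2023b) and Makhlouf (2025) study the probability that a slice meets a ball or an ellipsoid of approximate minimizers. The guarantees of Qian, Hu, and Yu (2016) and Qian et al. (2026) retain an additive approximation error.

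Our starting point is the EmbeddedHunter algorithm of Al-Dujaili and Suresh (2017), which combines the two lines. Their Theorem 2 assumes an effective subspace and well-shaped cells. It bounds the regret by the minimum of $\tau(h)+\delta(h)$ over the depths $h$ reached. The sequence $\tau$ bounds the disagreement between embeddings and is non-decreasing, so this bound can tend to zero only if $\tau\equiv0$.

**Our Contributions.** For a new algorithm, we strengthen that guarantee in three ways.

1. The term $\tau$ disappears. The regret tends to zero and is bounded in terms of evaluations rather than iterations.
2. No effective subspace or well-shaped partition is assumed. To our knowledge, Theorem 2 is the first near-optimality regret bound that is independent of $n$ for an unknown full-rank Lipschitz matrix. For example, it gives polynomial rates when the singular values decay geometrically.
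3. The logarithm of the required budget is optimal up to a constant factor and an additive doubly logarithmic term (Theorem 3).

We first construct the embedding and then describe the algorithm. The upper and lower bounds follow, with their proofs in the supplemental material.

## Random Embeddings Meet Lipschitz Matrices

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for $\log_2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** *There is a matrix $S$ such that, with $\ell(x)=\|Sx\|$,*
$$|f(x)-f(x')|\le \ell(x-x')\qquad\text{for all }x,x'\in\mathcal X.$$

Let $L=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S$. Fix a minimizer $x^*$ and a number $R\ge\max\{1,\|x^*\|\}$. For $\epsilon\in(0,1]$, define
$$d_\epsilon=\sum_j\min\Big\{1,\frac{R^2\sigma_j^2}{\epsilon^2}\Big\},\qquad K=d_\epsilon+R^2. \tag{1}$$
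Within a factor of two, $d_\epsilon$ is the effective dimension used in ridge regression (Zhang 2005). An $L$-Lipschitz function with a $d$-dimensional effective subspace satisfies Assumption 1 with $S$ equal to $L$ times a projector, and then $d_\epsilon\le d$. If the subspace is axis-aligned, we may take $R=\sqrt d$, so that $K\le2d$.

**The embedding.** Given $k$, let $q=2k$ and $\mathcal Y=[-1,1]^q$. Draw $s$ uniformly from $\{1/(2k),2/(2k),\dots,1/2\}$. For each coordinate $i$, draw independently:

- a uniform bucket $j(i)\in\{1,\dots,k\}$;
- two uniform signs $\theta_i,\theta_i'$;
- an offset $b_i$, the average of four independent uniform variables on $[-1,1]$;
- a type, which is *pinned* with probability $1/8$ and *free* otherwise.

With $\chi_i=(\theta_i-\theta_i')/2$, put
$$[\Phi(y)]_i=\begin{cases}s\,(b_i+\theta_i\,y_{j(i)}),& i\text{ free},\\ \chi_i\,y_{k+j(i)},& i\text{ pinned}.\end{cases}\tag{2}$$
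Thus $\Phi(y)=\Phi(0)+Ay$ is an affine variant of hashing, and it maps $\mathcal Y$ into $\mathcal X$.

**Theorem 1 (Feasible embedding).** *If $k\ge CK$, then with probability at least $e^{-Ck}$,*
$$\min_{y\in\mathcal Y}\ell(\Phi(y)-x^*)\le\epsilon\qquad\text{and}\qquad\|SA\|\le e^{Ck}(L+1).$$

*Proof.* We twice use the pigeonhole argument of partial coloring (Beck 1981; Giannopoulos 1997), in the following form. Let $\Pi\subseteq\Omega$ be origin-symmetric convex bodies in $\mathbb R^m$. Let $\zeta,\zeta'$ be i.i.d., and let a map $\psi$ send a set $\mathcal G$ into $\Omega$. Then
$$\mathbb P\big(\zeta,\zeta'\in\mathcal G,\ \psi(\zeta)-\psi(\zeta')\in\Pi\big)\ge \mathbb P(\zeta\in\mathcal G)^2\,\frac{\operatorname{vol}\Pi}{5^m\operatorname{vol}\Omega}.\tag{3}$$
Indeed, a maximal packing by translates of $\Pi/4$ centered in $\Omega$ shows that at most $5^m\operatorname{vol}\Omega/\operatorname{vol}\Pi$ translates of $\Pi/2$ cover $\Omega$. Partition $\Omega$ accordingly and apply Cauchy–Schwarz to the probabilities of the parts.

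We first assume only $k\ge\max\{d_\epsilon,64R^2\}$ and obtain error $C\epsilon$. Append $k$ dummy coordinates on which $x^*$ and the columns of $S$ vanish. Condition on a value $s\in[4R/\sqrt k,5R/\sqrt k]$, which has probability $1/k$.

*Step 1: the large coordinates.* At most $16R^2/s^2\le k$ coordinates have $|x_i^*|>s/4$. With probability at least $16^{-k}k!/k^k\ge(16e)^{-k}$, they are all pinned, have $\chi_i\ne0$, and lie in distinct buckets. Condition on such an outcome. Set $y_{k+j(i)}=\chi_ix_i^*$ for these $i$, and set the other $y_{k+j}$ to zero. Then $\Phi(y)$ agrees with $x^*$ on the large coordinates, and $\sum_jy_{k+j}^2\le R^2$. The vector $\bar y=(y_1,\dots,y_k)$ remains to be chosen.

Let $I$ be the set of the other coordinates, so $|I|\ge k$. Split the singular value decomposition as $S=S_1+S_2$, where $S_1$ carries the singular values above $\epsilon/R$. Since $\operatorname{rank}S_1\le k$, there is $U\in\mathbb R^{I\times k}$ with orthonormal columns whose span contains the rows of $S_1$ restricted to $I$. Define a matrix $M$ on $\mathbb R^I$ by
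$$2\|Mz\|^2=\|U^\top z\|^2+(R/\epsilon)^2\|S_2z\|^2.$$
By (1), $\|M\|\le1$ and $\|M\|_F^2\le k$.

*Step 2: moving the target off the pinned coordinates.* Let $\mathcal A$ be the event that some $w\in\mathbb R^I$ vanishes on the pinned coordinates and satisfies
$$U^\top w=U^\top x_I^*,\qquad |w_i-x_i^*|\le|x_i^*|\quad(i\in I).$$
This event depends only on the types, and it persists when a pinned coordinate is made free. We claim that $\mathbb P(\mathcal A)\ge10^{-k}$.

Generate the types as follows. Put each $i\in I$ in a set $I_1$ with probability $1/2$. For $i\in I\setminus I_1$, draw fair bits $\beta_i,\beta_i'$ and pin $i$ if $\beta_i-\beta_i'=1$. Let $a_i$ be $x_i^*$ times the $i$th row of $U$, and let $m\le k$ be the dimension of the span of the $a_i$. If $m=0$, take $w=0$.

Otherwise, the zonotope $Z(J)=\sum_{i\in J}[-a_i,a_i]$ has $m$-volume $2^m\sum_{B\subseteq J,\,|B|=m}|\det a_B|$ (Schneider 2014). Hence $\mathbb E\operatorname{vol}Z(I_1)=2^{-m}\operatorname{vol}Z(I)$. Given $I_1$, apply (3) to $\sum_{i\in I\setminus I_1}\beta_ia_i$ with $\Pi=Z(I_1)$ and $\Omega=Z(I)$; the inequality is trivial if $\Pi$ has volume zero. Averaging over $I_1$, with probability at least $10^{-m}$ we have
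$$\sum_{i\in I\setminus I_1}(\beta_i-\beta_i')a_i=\sum_{i\in I_1}t_ia_i\quad\text{for some }t_i\in[-1,1].$$
Taking $w_i=(1+t_i)x_i^*$ on $I_1$ and $w_i=(1-\beta_i+\beta_i')x_i^*$ elsewhere proves the claim.

*Step 3: the volume swept by $\bar y$.* Let $G\in\mathbb R^{I\times k}$ have entries $G_{i,j(i)}=\theta_i$ for free $i$ and zeros elsewhere. By Cauchy–Binet,
$$\Delta:=\det(U^\top G)=\sum_{|B|=k}\det U_B\det G_B,\qquad\sum_{|B|=k}(\det U_B)^2=1.$$
Here $\det G_B=\pm\prod_{i\in B}\theta_i$ if the coordinates of $B$ are free and have distinct buckets, and $\det G_B=0$ otherwise. Orthogonality of these monomials and monotonicity of $\mathcal A$ give
$$\mathbb E[\Delta^2\mathbf 1_{\mathcal A}]\ge(7/8)^k(k!/k^k)\,10^{-k}\ge32^{-k}.$$
Bonami's inequality states that $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ for a polynomial $P$ of degree at most $k$ in independent uniform signs (O'Donnell 2014). Applied conditionally on types and buckets, it gives $\mathbb E\Delta^4\le9^k$. By Paley–Zygmund, $\mathcal A$ and $|\Delta|\ge e^{-Ck}$ hold together with probability at least $e^{-Ck}$.

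For $\bar y\in\{\pm1\}^k$, the entries of $G\bar y$ are independent, symmetric and bounded by one. With $\Gamma$ a standard Gaussian vector,
$$\mathbb Ee^{\|MG\bar y\|^2/4}=\mathbb Ee^{\langle M^\top\Gamma,G\bar y\rangle/\sqrt2}\le\mathbb Ee^{\|M^\top\Gamma\|^2/4}=\det(\mathrm{Id}-MM^\top/2)^{-1/2}\le e^{k/2}.$$
Apply Markov's inequality, a union bound over the $2^k$ vertices, and convexity. For a large absolute constant $C_1\ge2$, with probability at least $e^{-Ck}$,
$$\mathcal A\text{ holds},\qquad|\Delta|\ge e^{-Ck},\qquad\max_{\bar y\in[-1,1]^k}\|MG\bar y\|\le C_1\sqrt k.\tag{4}$$
Fix types and $G$ satisfying (4), and fix a corresponding $w$. The offsets, and the buckets and signs of the pinned coordinates in $I$, remain random.

*Step 4: hitting the target under a tilted law.* Put $u_i=w_i/s\in[-1/2,1/2]$. Let $\mathbb Q$ be the law obtained by replacing each free offset $b_i$ with $u_i+(1-|u_i|)b_i$. Under $\mathbb Q$ we can write
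$$\Phi(y)_I=w+s(\zeta-\zeta'+G\bar y),$$
where $\zeta,\zeta'$ are i.i.d. given the buckets. For free $i$, $\zeta_i$ is $(1-|u_i|)/4$ times a sum of two uniform variables. For pinned $i$, $\zeta_i=\theta_iy_{k+j(i)}/(2s)$, whose second moment, averaged over $j(i)$, is at most $R^2/(4s^2k)\le1$.

The $\zeta_i$ are centered and independent, so $\mathbb E\|M\zeta\|^2\le k$. Thus $\mathcal G=\{\|M\zeta\|\le C_1\sqrt k\}$ has probability at least $1/2$. Let $\Pi=U^\top G[-1,1]^k$, and let $\Omega\subset\mathbb R^k$ be the ball of radius $C_1\sqrt{2k}$. By (4), $\Pi\subseteq\Omega$ and $\operatorname{vol}\Pi/\operatorname{vol}\Omega\ge e^{-Ck}$.

Apply (3) with $\psi=U^\top$ conditionally on the buckets, and average using Jensen's inequality. With $\mathbb Q$-probability at least $e^{-Ck}$, some $\bar y\in[-1,1]^k$ satisfies
$$U^\top(\Phi(y)_I-w)=0,\qquad\|M(\Phi(y)_I-w)\|\le3C_1s\sqrt k\le CR.$$
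The equality gives $S_1(\Phi(y)-x^*)=0$. The inequality, together with $\|w-x_I^*\|\le R$, gives $\|S_2(\Phi(y)-x^*)\|\le C\epsilon$. So the event $\mathcal E=\{\min_{\mathcal Y}\ell(\Phi(y)-x^*)\le C\epsilon\}$ has $\mathbb Q(\mathcal E)\ge e^{-Ck}$.

*Step 5: removing the tilt.* The density $\phi$ of $b_i$ is a cubic B-spline. On its support $[-1,1]$ it satisfies $\phi(t)\ge c(1-|t|)^3$ and $\phi(t)+|\phi'(t)|\le C(1-|t|)^2$. The tilted density is
$$\phi_u(t)=\frac{\phi(t_u)}{1-|u|},\qquad t_u=\frac{t-u}{1-|u|}.$$
Since $1-|t_u|\le(1-|t|)/(1-|u|)$, it is supported in $[-1,1]$. For $|u|\le1/2$, differentiation in $u$ on either side of zero gives $|\phi_u(t)-\phi(t)|\le C|u|(1-|t|)^2$. Hence $\int\phi_u^2/\phi\le1+Cu^2$. As $\sum_iu_i^2\le4R^2/s^2\le k$, Cauchy–Schwarz yields
$$\mathbb P(\mathcal E)\ge\mathbb Q(\mathcal E)^2\Big/\prod_i(1+Cu_i^2)\ge e^{-Ck}.$$

Undoing the conditionings costs another factor $e^{-Ck}$. Because $d_{\epsilon/C}\le C^2d_\epsilon$, rescaling $\epsilon$ proves the first assertion. Finally, given $s$, the rows of $A$ are independent, centered and of norm at most one. Therefore $\mathbb E\|SA\|_F^2\le\|S\|_F^2\le(L+1)^2d_\epsilon$. By Markov's inequality, imposing the second assertion with a large enough $C$ loses at most half of the probability. ∎

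## EmbeddedCutter

The embedded function $g=f\circ\Phi$ is Lipschitz for $\|SA\,\cdot\|$, which is unknown and may be very ill-conditioned. Cells of a fixed shape may fit it badly. EmbeddedCutter therefore keeps a list $\mathcal W$ of vectors, called *cuts*, and works with the norm
$$\|\xi\|_{\mathcal W}=\Big(\sum_{w\in\mathcal W}|\langle w,\xi\rangle|^p\Big)^{1/p},\qquad p=\log|\mathcal W|\ge2.$$

**Searching with an optimistic norm.** Up to a factor of two, the working norm is meant to underestimate distances. Its balls around the best points then cover a neighborhood of the optimum. If these balls contain few poor points, sampling them makes progress. If they contain many, sampling finds a poor point, which is used to correct the norm. To treat optima on the boundary, we sample on all $3^q$ faces $F$ of the search cube, including the cube itself. We write $\operatorname{vol}_F$ for volume within $F$, which is counting measure at a vertex.

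**Correcting the norm.** Define the slope $a(y,z)=(g(z)-g(y))/\|z-y\|_{\mathcal W}$. A function is almost affine near the middle of a segment of almost maximal slope. This idea comes from the differentiability theory of Lipschitz functions (Fitzpatrick 1984), and Cut is a sampled version of it.

> **Algorithm 1: EmbeddedCutter.** *Input:* the budget $v$.
>
> Let $J=\lceil\log v\rceil$. For every $k\in\{2,\dots,J+1\}$ and $H,T,V\in\{2,4,\dots,2^J\}$, perform $\lfloor v/(J^4V)\rfloor$ independent trials. A trial draws $\Phi$ from (2) and runs Search for at most $V$ evaluations. Return the best point evaluated.
>
> **Search.** Set $\mathcal Y'=(1-4^{-H})\mathcal Y$, $\mathcal W=(2^{-H}e_1,\dots,2^{-H}e_q)$, $\mathcal T=\{0\}$ and $\delta=2^H$. Evaluate $g(0)$. While $\delta>2^{-H}$, perform the following *round*.
> 1. Let $\nu=\min_{\mathcal T}g$. Call $y\in\mathcal T$ *active* if $g(y)\le\nu+\delta$.
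> 2. Let $\mathcal R=\{z\in\mathcal Y':\|z-y\|_{\mathcal W}\le3\delta\text{ for some active }y\}$.
> 3. For each face $F$ of $\mathcal Y'$ with $\operatorname{vol}_F(\mathcal R\cap F)>0$, evaluate $T$ independent uniform points of $\mathcal R\cap F$ and add them to $\mathcal T$.
> 4. If a new point $z$ has $g(z)>\nu+13\delta$, choose an active $y$ with $\|z-y\|_{\mathcal W}\le3\delta$ and append Cut$(y,z)$ to $\mathcal W$. Otherwise halve $\delta$.
>
> **Cut$(y,z)$.** Set $\kappa=1/(128qp)$ and $\gamma=p\kappa^2$. Bisect the oriented segment $(y,z)$ a total of $4H+5$ times, each time keeping a half of larger slope. Then repeat the following *stage*.
> 1. Evaluate $T$ independent uniform points $x$ of the $\|\cdot\|_{\mathcal W}$-ball with center $(y+z)/2$ and radius $\kappa\|z-y\|_{\mathcal W}$.
> 2. Call $x$ *steep* if $a(y,x)$ or $a(x,z)$ exceeds $(1+\gamma)a(y,z)$. If a sample is steep, replace $(y,z)$ by the steeper pair.
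> 3. If no sample is steep, return twice the gradient of $\|\cdot\|_{\mathcal W}$ at $z-y$.

## Theoretical Analysis

We measure the size of the near-optimal sets $\mathcal X_t=\{x\in\mathcal X:f(x)\le f^*+t\}$ in the seminorm $\ell$.

**Definition 1.** *Fix $\lambda\ge1$. The **near-optimality number** $N(\epsilon)$ is the least $N$ such that, for every $t\ge\epsilon$, the set $\mathcal X_t$ is covered by $N$ $\ell$-balls of radius $\lambda t$. The **near-optimality dimension** is at most $\hat d$ if $N(\epsilon)\le C_0\epsilon^{-\hat d}$ on $(0,1]$ for some $C_0$.*

Al-Dujaili and Suresh measure near-optimality in the embedded space. Our definition involves only $f$ and $\ell$. Theorem 2 also has a version that uses neither notion.

For a given trial, $g$ is 1-Lipschitz for the inner-product norm
$$\rho(\xi)=\big(\|SA\xi\|^2+4^{-H}\|\xi\|^2\big)^{1/2}.$$
Call the trial *$\epsilon$-good* if
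$$\min_{\mathcal Y}g\le f^*+\epsilon,\qquad\rho\le2^H\|\cdot\|_\infty,\qquad2\sqrt q\,2^{-H}\le\epsilon.\tag{5}$$
Call $\mathcal W$ *valid* if $|\langle w,\cdot\rangle|\le\rho$ for all $w\in\mathcal W$. The initial list is valid. Since $|\mathcal W|^{1/p}=2$, a valid list satisfies
$$2^{-H}\|\xi\|_\infty\le\max_{w\in\mathcal W}|\langle w,\xi\rangle|\le\|\xi\|_{\mathcal W}\le2\rho(\xi).\tag{6}$$
The first two inequalities hold without validity. A stage *fails* if more than a quarter of its ball is steep but no sample is steep.

**Lemma 1.** *Cut evaluates $g$ only inside $\mathcal Y$. In an $\epsilon$-good trial, as long as no stage fails, $\mathcal W$ stays valid, at most $2qH5^q$ cuts are added, and each call has at most $CHq^2(q+\log H)$ stages.*

Near a corner of the cube, a $\rho$-ball may contain very little feasible volume. The next lemma shows that some face always compensates for this.

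**Lemma 2.** *Let $y^\circ\in\mathcal Y'$ and $B=\{y\in\mathcal Y':\rho(y-y^\circ)\le\delta/2\}$. Let a Borel set $E\subseteq\mathcal Y'$ be covered by $N$ sets of $\rho$-diameter at most $b\delta$. Then some face $F$ has $\operatorname{vol}_F(B\cap F)>0$ and*
$$\operatorname{vol}_F(E\cap F)\le N(4b+1)^q\operatorname{vol}_F(B\cap F).$$

Together, these lemmas bound the cost of a good trial.

**Lemma 3.** *Consider an $\epsilon$-good trial in which, for all $t\ge16\epsilon$, the set $\mathcal X_t\cap\Phi(\mathcal Y)$ is covered by $N$ $\ell$-balls of radius $\lambda t$. If $T\ge(C\lambda)^qN\log H$ and $V\ge C^qTH^2\log H$, then the trial finds a value at most $f^*+3\epsilon$ with probability at least $1/2$.*

Theorem 1 bounds the number of trials needed to obtain a good one. This gives the main result.

**Theorem 2 (Regret of EmbeddedCutter).** *Let Assumption 1 hold, and let $\epsilon,\eta\in(0,1]$ and $\lambda\ge1$. Then $r(v)\le\epsilon$ with probability at least $1-\eta$ whenever*
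$$\frac{v}{\log^6(2v)}\ \ge\ (2\lambda)^{C(d_\epsilon+R^2)}\;N(\epsilon)\;\log^2\!\Big(2+L+\frac1\epsilon\Big)\;\log\frac2\eta.\tag{7}$$
*The same holds with $\lambda=1$ and with $N(\epsilon)$ replaced by $\big(2^{CK}(L+1)/\epsilon\big)^{\min\{\operatorname{rank}S,\,CK\}}$.*

The proofs are in Sections A.1–A.4. Since the algorithm receives only $v$, the theorem applies with the most favorable admissible $S$, $x^*$, $R$ and $\lambda$. For a Lipschitz function with a $d$-dimensional effective subspace, the last assertion gives $r(v)=\tilde O(v^{-1/d})$ with no covering hypothesis. The constants depend only on $d$, $L$, $R$ and $\eta$.

## Optimality Analysis

**Setup.** Fix $\sigma_1\ge\dots\ge\sigma_n\ge0$, $1\le R\le\sqrt n$ and $\lambda\ge10$, and define $K$ by (1). Let $\mathcal F_N$ be the class of objectives with the following properties:

- Assumption 1 holds for a matrix whose $j$th singular value is at most $\sigma_j$ for every $j$;
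- some minimizer has norm at most $R$;
- $N(t)\le N$ for all $t>0$.

**Theorem 3 (Lower bounds).** *Suppose a randomized algorithm attains $r(v)\le\epsilon$ with probability at least $1/2$ on every $f\in\mathcal F_N$.*

*(a) If $\epsilon\le\sigma_1R/15$, then $v\ge\frac14e^{K/9600}$, even for $N=1$.*

*(b) If $\mathcal X$ contains $N$ points of norm at most $R$ that are pairwise more than $4\epsilon$ apart for $\|\operatorname{diag}(\sigma)\,\cdot\|$, then $v\ge N/2$.*

The proof is in Section A.5.

**Results & Discussion.** Under the hypotheses of both parts, and for fixed $\lambda$, the least sufficient budget $v^*$ satisfies
$$\log v^*=\Theta\big(d_\epsilon+R^2+\log N\big),$$
up to an additive term $O(\log\log(4+L+1/\epsilon))$.

Table 1 follows by inserting $N(\epsilon)\le C_0\epsilon^{-\hat d}$ into (7).

| Singular values | Bound on $d_\epsilon$ | Regret |
|---|---|---|
| rank $d$ | $d$ | $\tilde O(v^{-1/\hat d})$, or $e^{-\tilde\Omega(\sqrt v)}$ if $\hat d=0$ |
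| $\sigma_j\le e^{-\omega(j)}$ | $o(\log(1/\epsilon))$ | $v^{-1/\hat d+o(1)}$ for $\hat d>0$ |
| $\sigma_j\le Le^{-\beta j}$ | $\beta^{-1}\ln(1/\epsilon)+O(1)$ | $\tilde O\big(v^{-1/(\hat d+C\log(2\lambda)/\beta)}\big)$ |
| $\sigma_j\le Lj^{-\alpha}$, $\alpha>1/2$ | $O(\epsilon^{-1/\alpha})$ | $O((\log v)^{-\alpha})$ |

*Table 1: Rates that hold uniformly in $n$, for fixed $R,\lambda,C_0,\eta$ and a fixed envelope of the singular values.*

For large enough $C_0$, the exponent $1/\hat d$ in the first two rows is optimal, provided $0<\hat d\le d$ and the envelope has at least $d$ nonzero terms (Section A.5). By the same construction and Theorem 3(a), the denominator in the third row cannot be smaller than $\max\{\hat d,c/\beta\}$. Theorem 3(a) also shows that the last row is optimal up to a constant factor.

If $\sum_j\sigma_j^2=\infty$, then $d_\epsilon$ diverges with $n$ and no uniform rate exists. If the sum is finite, the last assertion of Theorem 2 provides one. Hinrichs et al. (2021) found the same threshold for recovery from random linear measurements.

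## Conclusion

Random embedding does not need an effective subspace in order to have vanishing, dimension-free regret. A feasible embedding and a learned norm give a cost that is nearly linear in the near-optimality number and exponential in $d_\epsilon+R^2$. Both dependences are necessary.

The results count exact evaluations. They do not bound the work of sampling from $\mathcal R$, and the constant in the exponent is large. We make no claim about practical performance or about the optimality of the logarithmic factors.

## Supplemental Material

### A.1 Proof of Lemma 1

In this section, write $|\cdot|$ for the norm $\|\cdot\|_{\mathcal W}$ of a vector.

*Feasibility.* After bisection, the pair lies in $\mathcal Y'$ and has length at most $3\cdot2^H\cdot2^{-4H-5}$. In each stage, every sample is within the current length of both endpoints, and the new length is at most $1/2+\kappa\le2/3$ times the old one. All samples are therefore within $9\cdot2^{-3H-5}<2^{-3H}$ of $\mathcal Y'$. By the first two inequalities of (6), their sup-norm distance from $\mathcal Y'$ is below $4^{-H}$, so they lie in $\mathcal Y$.

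*Number of stages.* Cut is called with $g(z)-g(y)>12\delta$ and $|z-y|\le3\delta$, so the initial slope exceeds $4$. Bisection does not decrease the slope, and each replacement multiplies it by more than $1+\gamma$. By (5) and (6), no slope exceeds $4^H$. Hence there are at most $CH/\gamma\le CHq^2p$ stages.

*Validity.* Suppose $\mathcal W$ is valid and the last stage does not fail. For its pair, put $l=|z-y|$, $a=a(y,z)>4$ and $u=(z-y)/2$. Let $e$ be the gradient of $|\cdot|$ at $u$. The 2-uniform smoothness of $\ell_p$ for $p\ge2$ (Ball, Carlen, and Lieb 1994) gives
$$|u+\xi|^2\le|u|^2+2|u|\langle e,\xi\rangle+(p-1)|\xi|^2.$$
For $|\xi|\le\kappa l$, concavity of the square root and the triangle inequality then give
$$|u\pm\xi|\le l/2\pm\langle e,\xi\rangle+\gamma l,\qquad|u\pm\xi|\le l.$$
If $x=y+u+\xi$ is not steep, then $g(x)-g(y)\le(1+\gamma)a|u+\xi|$ and $g(z)-g(x)\le(1+\gamma)a|u-\xi|$. Since $g(z)-g(y)=al$, we obtain
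$$\big|g(x)-g(y)-al/2-a\langle e,\xi\rangle\big|\le2a\gamma l.\tag{8}$$

Take any $\omega$ with $|\omega|=\kappa l/(4q)$. The sampling ball and its translate by $\omega$ lie in a ball whose volume is larger by the factor $(1+1/(4q))^q<3/2$. At least three quarters of the sampling ball is not steep, so two non-steep points differ by $\omega$. Subtracting their instances of (8) and using (6),
$$a\,|\langle e,\omega\rangle|\le\rho(\omega)+4a\gamma l=\rho(\omega)+a|\omega|/8\le(1+a/4)\rho(\omega).$$
As $a>4$, homogeneity gives $|\langle2e,\cdot\rangle|\le\rho$. The new cut is valid.

*Number of cuts.* We use the volume argument of cutting-plane methods. Let
$$P=\{\xi:|\langle w,\xi\rangle|\le1\text{ for all }w\in\mathcal W\}.$$
This polytope contains $u/|u|$, so $\langle2e,\cdot\rangle$ attains a maximum $m\ge2$ at some $\xi_0\in P$. On $\frac45\xi_0+\frac15P\subseteq P$, this functional is at least $3m/5>1$. Each cut thus removes at least a fraction $5^{-q}$ of the volume of $P$.

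Initially $P=2^H\mathcal Y$. Validity and (5) ensure that $P\supseteq2^{-H}\mathcal Y$ throughout. Hence there are at most $5^qqH\ln4\le2qH5^q$ cuts. Consequently $p\le C(q+\log H)$, which gives the stated number of stages. ∎

### A.2 Proof of Lemma 2

Let $\pi$ be the $\rho$-nearest-point projection onto $\mathcal Y'$. For Borel $D\subseteq\mathcal Y'$, define
$$\mu(D)=\operatorname{vol}\{z\in\mathbb R^q:\pi(z)\in D,\ \rho(z-\pi(z))\le\delta/4\}.$$
The points that project into the relative interior of a face form the $\rho$-orthogonal product of that interior with its normal cone. Fubini's theorem gives
$$\mu(D)=\sum_Fc_F\operatorname{vol}_F(D\cap F),$$
with constants $c_F>0$ independent of $D$. This is the local Steiner formula (Schneider 2014).

Let $V_0$ be the volume of a $\rho$-ball of radius $\delta/4$. Every $z$ within $\delta/4$ of $y^\circ$ has $\rho(z-\pi(z))\le\delta/4$ and $\pi(z)\in B$. Hence $\mu(B)\ge V_0$. The set measured by $\mu(E)$ lies in $N$ balls of radius $(b+1/4)\delta$, so
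$$\mu(E)\le N(4b+1)^qV_0\le N(4b+1)^q\mu(B).$$
If the conclusion failed on every face with $\operatorname{vol}_F(B\cap F)>0$, summing over those faces would contradict this inequality. ∎

### A.3 Proof of Lemma 3

Let $y^\circ$ minimize $g$ on $\mathcal Y'$. Shrinking a minimizer on $\mathcal Y$ by the factor $1-4^{-H}$ and using (5) gives
$$g(y^\circ)\le f^*+\epsilon+2^{-H}\le f^*+2\epsilon.$$
We follow the trial until $\delta\le\epsilon$ and maintain the invariant that *$\mathcal W$ is valid and some $y\in\mathcal T$ has $\rho(y-y^\circ)\le\delta$*. It holds initially by (5). Once $\delta\le\epsilon$, it gives the conclusion.

Consider a round with $\delta>\epsilon$ in which the invariant holds. Since $g(y^\circ)\le\nu\le g(y)\le g(y^\circ)+\delta$, the point $y$ is active. By (6), $\mathcal R$ contains the set $B$ of Lemma 2.

Let $E=\{z\in\mathcal Y':g(z)\le\nu+13\delta\}$. On $E$ we have $g\le f^*+2\epsilon+14\delta\le f^*+16\delta$. The covering hypothesis therefore covers $E$ by $N$ sets of $\rho$-diameter at most
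$$32\lambda\delta+2\sqrt q\,2^{-H}\le33\lambda\delta.$$
Take the face $F$ given by Lemma 2 with $b=33\lambda$. Either half of $\mathcal R\cap F$ lies outside $E$, or
$$\operatorname{vol}_F(\mathcal R\cap F)\le2\operatorname{vol}_F(E\cap F)\le2N(133\lambda)^q\operatorname{vol}_F(B\cap F).$$
In both cases, each sample on $F$ lies outside $E$ or inside $B$ with probability at least $P_0=1/(2N(133\lambda)^q)$.

Say that the round *fails* if no sample does so. A round that does not fail either calls Cut and keeps $\delta$, or adds a point of $B$ and halves $\delta$. By Lemma 1, the invariant persists until a round or a stage fails.

Given the past, a round fails with probability at most $e^{-P_0T}$, and a stage with probability at most $(3/4)^T\le e^{-P_0T}$. There are at most $2H$ halvings. By Lemma 1, there are thus at most $C^qH^2\log H$ rounds and stages up to and including the first failure. A union bound and the hypothesis on $T$ make the probability of any failure at most $1/2$.

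Each round or stage uses at most $3^qT$ evaluations, and each call of Cut uses $4H+5$ more. Without failures, the total is at most $C^qTH^2\log H\le V$. ∎

### A.4 Proof of Theorem 2

Put $\Lambda=\log(2+L+1/\epsilon)$ and $N=N(\epsilon)$. Since $d_{\epsilon/3}\le9d_\epsilon$, Theorem 1 applies at accuracy $\epsilon/3$ with some $k\le CK$. On its event, the trial is $(\epsilon/3)$-good for a fixed power of two $H\le C(k+\Lambda)$. The covering hypothesis of Lemma 3 holds because $16\epsilon/3\ge\epsilon$.

Let $T$ and then $V$ be the least powers of two allowed by Lemma 3. For an absolute constant $C'$,
$$V\le(2\lambda)^{C'K}N\Lambda^2\log^2H.$$
Each trial with these parameters finds a value at most $f^*+\epsilon$ with probability at least $e^{-C'K}$.

If the constant in (7) is large enough, then $k\le J$, $H\le v$ and $T\le V\le v$. These parameters therefore occur in Algorithm 1. Since $J$ and $\log H$ are at most $\log(2v)$, condition (7) also gives
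$$\lfloor v/(J^4V)\rfloor\ge e^{C'K}\log(2/\eta).$$
The trials are independent, so they all miss with probability at most $\eta$.

For the last assertion, note that Lemma 3 only needs covers of subsets of $\Phi(\mathcal Y)$. On the event of Theorem 1, $S\Phi(\mathcal Y)$ lies in a ball of radius $\sqrt q\,e^{Ck}(L+1)$ in an affine space of dimension $m\le\min\{\operatorname{rank}S,q\}$. At most $(2^{CK}(L+1)/\epsilon)^m$ balls of radius $\epsilon$ cover it. We may take this number as $N$, with $\lambda=1$. ∎

### A.5 Proof of Theorem 3

**Part (a).** We hide a random direction, as in lower bounds for ridge functions (Doerr and Mayer 2019), and use the remaining singular values to mask it. Put $a=10\epsilon/R$, $\sigma_{n+1}=0$, and
$$m_j=\min\{1,\sigma_{j+1}^2/a^2\},\qquad Q=\sum_{j=1}^nm_j\ge d_\epsilon/100-1.$$
Since $R\ge1$, we have $\max\{Q,R^2\}\ge(Q+2R^2)/3\ge K/300$.

Define a seminorm $[\,\cdot\,]$, a unit vector $u$ with independent uniform signs, and a notion of typical point as follows.

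- If $Q\ge R^2$, let $[x]^2=\sum_jm_jx_j^2$ and $u_j=\pm\sqrt{m_j/Q}$. Call $x$ *typical* if $|\langle u,x\rangle|\le[x]/4$.
- If $Q<R^2$, let $[x]=0$ and $u_j=\pm n^{-1/2}$. Call $x$ *typical* if $|\langle u,x\rangle|\le R/2$.

In both cases $x^*=Ru$ lies in $\mathcal X$. By Hoeffding's inequality, a fixed $x$ is atypical with probability at most $2e^{-\max\{Q,R^2\}/32}\le2e^{-K/9600}$.

Let $\ell(x)^2=a^2(\langle u,x\rangle^2+[x]^2)$. The largest singular value of the corresponding matrix is at most $\sqrt2a\le\sigma_1$. By rank-one interlacing, its $(j+1)$th singular value is at most $a\sqrt{m_j}\le\sigma_{j+1}$. Set
$$f_0(x)=\frac a5(R+[x]),\qquad f_u(x)=\operatorname{median}\Big\{\frac{\ell(x-x^*)}{10},\ f_0(x),\ \ell(x-x^*)\Big\}.$$
All three functions in the median are 1-Lipschitz for $\ell$, so $f_u$ is too. Moreover, $f_u(x^*)=0$ and $f_u\ge\ell(\cdot-x^*)/10$. Hence $f_u\in\mathcal F_1$.

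Let $x$ be typical. In the first case, $[x^*]\le R$ gives
$$\frac{\ell(x-x^*)}a\ge\max\Big\{R-\frac{[x]}4,\ [x]-R\Big\}\ge\frac35\Big(R-\frac{[x]}4\Big)+\frac25([x]-R)\ge\frac{R+[x]}5,$$
and also $\ell(x-x^*)/a\le2(R+[x])$. In the second case, $\ell(x-x^*)/a\in[R/2,3R/2]$. In both cases $f_u(x)=f_0(x)\ge2\epsilon$.

Fix the algorithm's random seed and run it on $f_0$, which does not depend on $u$. If all $v$ queries are typical, the run on $f_u$ is identical and has regret at least $2\epsilon$. Averaging over $u$ and the seed gives $1/2\le2v\,e^{-K/9600}$.

**Part (b).** Let $x^1,\dots,x^N$ be the given points and $\ell=\|\operatorname{diag}(\sigma)\,\cdot\|$. Set
$$f_0(x)=\max\Big\{2\epsilon,\ \min_j\ell(x-x^j)\Big\},\qquad f_i(x)=\min\{f_0(x),\ \ell(x-x^i)\}.$$
Each $f_i$ is 1-Lipschitz for $\ell$, vanishes at $x^i$, and is at least $\min_j\ell(\cdot-x^j)$. Hence $f_i\in\mathcal F_N$. It equals $f_0\ge2\epsilon$ outside the $\ell$-ball of radius $2\epsilon$ around $x^i$, and these balls are disjoint. A run on $f_0$ visits at most $v$ of them. The success probability averaged over $i$ is therefore at most $v/N$. ∎

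**The exponent $1/\hat d$.** Let $0<\hat d\le d$ and $\sigma_d>0$. Apply the construction of part (b) to a grid at the origin in the first $d$ coordinates, with spacing $5\epsilon/\sigma_d$ and $\lfloor c_0\epsilon^{-\hat d/d}\rfloor$ points per side. For a small $c_0=c_0(d,\sigma_1,\sigma_d)$, the grid lies in the unit ball. For $t\le1$, it is covered by at most
$$\min\Big\{\epsilon^{-\hat d},\ \big(1+\epsilon^{1-\hat d/d}/t\big)^d\Big\}\le2^dt^{-\hat d}$$
$\ell$-balls of radius $t$. The resulting objectives thus have $N(t)\le2^dt^{-\hat d}$, and they require $\Omega(\epsilon^{-\hat d})$ evaluations as $\epsilon\to0$.
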